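# Near-Optimality of Per-Node FIFO Scheduling in Multiuser Multi-Packet Transmission Systems with Poisson Traffic and Fixed-Length Frames

Claude

*Autonomous unpublished manuscript*

## Abstract

An Access Point with multiuser Multi-Packet Transmission (MPT) sends up to $M$ packets per frame, at most one to each of its $N$ nodes. The per-node First-In First-Out (FIFO) scheduler fills each frame with the oldest packets that have different destinations. We prove that this rule is within a universal factor of optimal, assuming Poisson arrivals, frames of constant duration, independent packet errors with a common probability, and a load strictly inside the capacity region. With an unlimited buffer, its mean delay is at most $50$ times that of any scheduler, including schedulers that know all future arrivals. This holds for every $M$, $N$, error probability and traffic profile, and it determines the delay in closed form up to the same factor. With a finite shared buffer, the blocking probability of per-node FIFO decays in the buffer size with the best possible exponent. We also give a sufficient buffer size for any target blocking probability.

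## 1 Introduction

A multiple-antenna Access Point (AP) can serve several single-antenna nodes in one frame, but only if its buffer holds packets for several nodes. Under random traffic, spatial streams may therefore go unused while many packets wait. A scheduler could try to prevent this by keeping the per-node backlogs balanced. Per-node FIFO uses no backlog or traffic information beyond the order of arrival, and this paper asks how much is lost as a result.

Bellalta, Faridi, Barcelo, Daza and Oliver [1] model this scheduler through a *blind estimation*, in which the destinations of the queued packets are drawn afresh before each frame. Their model is an approximation for homogeneous traffic, validated by simulation. Non-uniform traffic is listed there as future work, and no comparison with an optimal scheduler is made.

Exact results exist for unsynchronized exponential service times. The system is then Le Boudec's multiserver station with concurrent classes of customers [2, 3], which has a product form. Its queue lengths are those of balanced fairness [4], so the bound of Bonald and Proutière [5] applies: the mean backlog is at most the sum of one term per capacity constraint. That argument depends on the product form. For slotted systems without errors, Shah, Walton and Zhong [6] obtain a similar sum, and optimal tail exponents for a class of networks. Their scheduler emulates a product-form network, and in our setting their mean bound carries an extra term of order $MN$.

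Other guarantees concern different limits or constraints. The optimality results in [7, 8] take a fixed system to heavy traffic with a single bottleneck. The downlink results in [9] concern one server, and those in [10] allow several servers to work for one user. Bounds uniform in the number of servers are known for the ordinary multiserver queue [11, 12], where a server never idles while a job waits.

In this paper, under the assumptions of Section 2, we compare all schedulers with the quantity

$$
D_*=\frac{1+p_e}{2(1-p_e)}\,\max\left\{\frac1{M-\rho},\ \sum_{n}\frac{\rho_n/\rho}{1-\rho_n}\right\},
$$

where $p_e$ is the error probability, $\rho_n$ is the load of node $n$ and $\rho=\sum_n\rho_n$. With an unlimited buffer, every scheduler has mean delay at least $D_*$ frames, and per-node FIFO has mean delay at most $50D_*$. To our knowledge, this is the first such guarantee for the framed system that is uniform in its size, its load and its traffic profile. It follows from a workload theorem that requires only a finite second moment of the service times. The main step is to bound the work present when a stream is unused, for which we use a barrier function in the spirit of Batson, Spielman and Srivastava [13].

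Section 2 describes the system. Section 3 develops the queueing analysis, and Section 4 derives the results on delay and blocking. Section 5 concludes.

## 2 System Model and Assumptions

Packets for node $n\in\{1,\dots,N\}$ reach the AP as independent Poisson processes of rates $\lambda_n$, with $\lambda=\sum_n\lambda_n>0$. They share a buffer, initially empty, and stay in it until they are delivered. The buffer is either unlimited or holds $K$ packets. An arrival that finds it full is lost.

### 2.1 Frames and Packet Errors

Frames last one time unit and do not overlap. A frame carries at most $M$ packets, all for different nodes. Each attempt fails independently with probability $p_e<1$, and its outcome is learned when the frame ends. With $q=1-p_e$, the number $s$ of attempts that a packet needs is geometric, and

$$
E[s]=\frac1q,\qquad b:=\frac{E[s^2]}{E[s]}=\frac{1+p_e}{1-p_e}.
$$

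Let $\rho_n=\lambda_nE[s]$ and $\rho=\sum_n\rho_n$. We assume throughout that

$$
\varepsilon_n:=1-\rho_n>0\ \text{ for all } n,\qquad \Delta:=M-\rho>0. \tag{1}
$$

Nodes are numbered so that $\varepsilon_1\le\varepsilon_2\le\cdots$. By adding nodes with no traffic, we may assume $N\ge M$.

### 2.2 Per-node FIFO Packet Scheduling

A *scheduler* decides when frames start and what they carry. It may idle, randomize and know all future arrivals, but it does not know the outcomes of unfinished attempts.

*Per-node FIFO* starts a frame whenever the channel is free and the buffer is not empty. It scans the packets from oldest to newest and takes each one whose destination is not yet in the frame, up to $M$ packets. A failed packet keeps its place.

### 2.3 An Example of the System Operation

Let $M=2$ and $p_e=0$, and let the buffer hold packets for nodes $4,4,4,3,5,3$, in that order. The next frames serve $\{4,3\}$, $\{4,5\}$ and $\{4,3\}$. The second packet for node 4 waits for its predecessor, whereas the packet for node 5 waits for a free stream. These two causes of delay correspond to the two terms of $D_*$.

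## 3 Analytical Model

In this section we treat $s$ as a service time and allow a general law. The packets of node $n$ have independent positive sizes distributed as $s_n$, with $\rho_n=\lambda_nE[s_n]$ and $E[s_n^2]\le bE[s_n]$. The sizes are assumed to have some finite exponential moment; Theorem 1 removes this assumption. Define

$$
V_p=\frac{b\rho}{2\Delta},\qquad V_d=\sum_n\frac{b\rho_n}{2\varepsilon_n},\qquad V_*=\max(V_p,V_d). \tag{2}
$$

When $E[s_n^2]=bE[s_n]$ for all $n$, $V_p$ is the mean work at one *pooled* server of speed $M$, and $V_d$ is the mean work when each node has a *dedicated* server of speed 1. Note that $b\rho\le2V_d$ and $b/\varepsilon_1\le b+2V_d$. The letter $C$ and the notation $O(\cdot)$ refer to universal constants.

| Variable | Description |
|---|---|
| $y_n$ | Time until the packets now present for node $n$ have left |
| $v_1\ge\dots\ge v_M$ | The $M$ largest of the $y_n$ |
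| $V=\sum_iv_i$ | Unfinished work |
| $I$ | Number of idle servers, i.e., of indices with $v_i=0$ |
| $W_n=\max(y_n,v_M)$ | Waiting time of a packet arriving for node $n$ |
| $A_n(t)$, $A(t)$ | Work arriving in $(-t,0]$, for node $n$ and in total |

*Table 1: Main notation.*

### 3.1 Queueing Model

#### 3.1.1 Recursion for the waiting times

The *asynchronous system* has an unlimited buffer and $M$ unit-rate servers, and applies the per-node FIFO selection at every instant. Table 1 refers to this system. No packet is affected by later arrivals, so $y_n$ is determined by the packets that have already arrived.

**Lemma 1.**

(a) *Each positive $y_n$ decreases at unit rate. A packet of size $s$ for node $n$ waits $W_n$ and causes the jump*
$$
y_n\ \longrightarrow\ \max(y_n,v_M)+s. \tag{3}
$$
*The unfinished work equals $V$.*

(b) *No departure time decreases if packets are added, sizes are increased or $M$ is lowered.*

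(c) *In the framed system under per-node FIFO, with any buffer size, every admitted packet leaves at most one time unit later than in the asynchronous system. This remains true if frame durations vary but never exceed 1.*

*Proof.* A packet present is served exactly when the earlier packets of its node have left and fewer than $M$ nodes have earlier packets present. These conditions begin to hold $y_n$ and $v_M$ time units after its arrival, respectively, and then persist. This gives (3). Both $V$ and the unfinished work jump by $s$ and decrease at rate $M-I$, so they are equal.

In absolute time, let $d_n$ be the last departure time assigned to node $n$, and let $d_{(M)}$ be the $M$-th largest of these. An arrival at time $\tau$ sets $d_n$ to $\max(\tau,d_n,d_{(M)})+s$. This map is monotone and never lowers a coordinate, which proves (b).

In the framed system, a new frame starts at every departure that leaves packets behind, and within one time unit of every admitted arrival. A packet, once selected, is carried in consecutive frames until delivered. It therefore leaves by time $\max(\tau+1,d_n,d_{(M)})+s$, where $d$ now refers to the framed system. Induction over the admitted packets, followed by (b), proves (c). ∎

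Recursion (3) extends that of Kiefer and Wolfowitz [14]. Its jump is also the counter update of the Space-Saving algorithm [15].

Let $n_1,\dots,n_M$ be distinct nodes with $y_{n_i}=v_i$. Put $i(n)=i$ if $n=n_i$, and $i(n)=M$ for all other nodes, so that $W_n=v_{i(n)}$. On symmetric $C^1$ functions of $v$, the generator is

$$
\mathcal Lf(v)=-\sum_{i:\,v_i>0}\partial_if(v)+\sum_n\lambda_nE\big[f(v+s_ne_{i(n)})-f(v)\big]. \tag{4}
$$

For any numbers $g_1,\dots,g_M$ we have $\sum_n\rho_ng_{i(n)}=\rho g_M-\sum_i\rho_{n_i}(g_M-g_i)$. Equivalently,

$$
\sum_n\rho_ng_{i(n)}=\sum_ig_i-\Delta g_M+\sum_i\varepsilon_{n_i}(g_M-g_i). \tag{5}
$$

#### 3.1.2 Steady-state distribution

Let $\rho_n(\theta)=\lambda_n(E[e^{\theta s_n}]-1)/\theta$ and $\rho(\theta)=\sum_n\rho_n(\theta)$. Call $\theta>0$ *admissible* if these loads satisfy (1). All small $\theta$ are admissible.

**Lemma 2.** *If $\theta$ is admissible and the system starts empty, then $\sup_tE[e^{\theta V(t)}]<\infty$.*

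*Proof.* Put $\chi(x)=\int_0^x\min(1,u/L)\,du$, $f=\exp(\theta\sum_i\chi(v_i))$ and $g_i=\chi'(v_i)$. Then $g_1\ge\dots\ge g_M$, and $g_i=0$ if $v_i=0$. Since $\chi(v_i+s)-\chi(v_i)\le s\chi'(v_i+s)$, convexity gives

$$
e^{\theta(\chi(v_i+s)-\chi(v_i))}-1\le\big(g_i+\min(1,s/L)\big)(e^{\theta s}-1).
$$

Let $c>0$ be the smallest of $M-\rho(\theta)$ and the numbers $1-\rho_n(\theta)$. By (4), and by (5) for the loads $\rho_n(\theta)$,

$$
\frac{\mathcal Lf}{\theta f}\le-cg_M-c\sum_i(g_i-g_M)+o(1)\le-cg_1+o(1)
$$

as $L\to\infty$, uniformly in $v$. Fix a large $L$. Then $\mathcal Lf\le-c\theta f/2$ when $v_1\ge L$, while $f$ and $\mathcal Lf$ are bounded above when $v_1<L$. Hence $E[f(v(t))]$ is bounded. Finally, $V\le\sum_i\chi(v_i)+ML$. ∎

We now use Loynes' construction [16]: start the system empty at time $-T$ and let $T\to\infty$. By Lemmas 1(b) and 2, $y$ increases to a stationary solution of (3), with $E[e^{\theta V}]<\infty$ for admissible $\theta$. Expectations without a time argument refer to this solution at time 0. In it, $I$ is a nonincreasing function of the set of arrivals.

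The stationary solution satisfies

$$
W_n\le\sup_{t\ge0}\{v_M(-t)+A_n(t)-t\}. \tag{6}
$$

By monotonicity, it suffices to check this for finite $T$. If $W_n=v_M$, take $t=0$. Otherwise, let $-t_0$ be the last arrival time of a packet of node $n$ that found $y_n\le v_M$. Each later packet of that node starts when its predecessor ends, so the expression in braces tends to $y_n(0)$ as $t\downarrow t_0$.

#### 3.1.3 Balance equations

We apply $E[\mathcal Lf]=0$ to several functions, all integrable by Lemma 2. The choice $f=V$ gives $E[I]=\Delta$. Hence

$$
E_I[X]:=E[IX]/\Delta
$$

is an expectation under a probability measure carried by $\{I>0\}$. Let $\mu=\sum_n\lambda_nE[s_n^2]\le b\rho$. The choices $f=V^2$ and $f=e^{\theta V}$, with $\theta$ admissible, give the standard work decomposition (compare [17]):

$$
E[V]=\frac{\mu}{2\Delta}+E_I[V]\le V_p+E_I[V],\qquad 
E[e^{\theta V}]=\frac{\Delta}{M-\rho(\theta)}E_I[e^{\theta V}]. \tag{7}
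$$

The choice $f=\sum_iv_i^2$ gives Brumelle's formula,

$$
E[V]=\sum_n\rho_nE[W_n]+\mu/2. \tag{8}
$$

By (5), this can be written as $\Delta E[v_M]+E[\sum_i\varepsilon_{n_i}(v_i-v_M)]=\mu/2$. Since $V=Mv_M+\sum_i(v_i-v_M)$, we get

$$
E[V]\le\frac{b\rho}2\max\Big(\frac M\Delta,\frac1{\varepsilon_1}\Big)\le\max\big(MV_p,(1+\rho)V_d\big)\le(M+1)V_*. \tag{9}
$$

To remove the factor $M+1$, we bound $E_I[V]$ directly.

### 3.2 Work Present when a Server Is Idle

By (6), a node behaves much as if it had a dedicated server, unless $v_M$ has recently fallen quickly. We control such falls through a smoothed version of $v_M$.

#### 3.2.1 A smoothed minimum

For $\alpha>0$, define

$$
\Psi(v)=\max_{\ell<\min_i v_i}\Big\{\ell+\alpha M+\alpha\sum_{i=1}^M\log\frac{v_i-\ell}{\alpha M}\Big\}.
$$

At the unique maximizer, the weights $w_i=\alpha/(v_i-\ell)$ sum to 1. The function $\Psi$ is smooth and symmetric, with $\partial_i\Psi=w_i$. The largest weight is $w_M\ge1/M$. Moreover,

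$$
v_M\le\Psi(v)\le\frac{v_M}2+\frac V{2M}+\alpha M\log2, \tag{10}
$$

$$
\alpha\log(1+sw_i/\alpha)\le\Psi(v+se_i)-\Psi(v)\le s. \tag{11}
$$

The lower bound in (10) comes from $\ell=v_M-\alpha M$, and the upper bound from $\log z\le z/2-1+\log2$. The lower bound in (11) comes from keeping $\ell$ fixed, and the upper bound from $\partial_i\Psi\le1$.

#### 3.2.2 Falls of the smoothed minimum

For $0<\kappa<1$, let

$$
\Lambda=\sup_{t\ge0}\{\Psi(v(-t))-\Psi(v(0))-\kappa t\}.
$$

**Lemma 3.** *If*
$$
\frac b\alpha+\Delta\le\sum_{i=1}^M\min(\varepsilon_i,\kappa), \tag{12}
$$
*then $E_I[e^{\Lambda/\alpha}]\le M\kappa/\Delta$.*

*Proof.* Fix a state, and let $\xi_n$ be the jump of $\Psi$ caused by an arrival for node $n$. We first show that

$$
G:=\sum_n\lambda_n\,\alpha E[1-e^{-\xi_n/\alpha}]\ \ge\ 1-\kappa. \tag{13}
$$

Put $\beta=b/\alpha$ and $g_i=w_i/(1+\beta w_i)$. The size-biased law of $s_n$ has mean at most $b$. By (11) and Jensen's inequality under that law,

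$$
G\ge\sum_n\lambda_nE\Big[\frac{s_nw_{i(n)}}{1+s_nw_{i(n)}/\alpha}\Big]\ge\sum_n\rho_ng_{i(n)}.
$$

The largest $g_i$ is $g_M$. Since $g_i=w_i-\beta w_ig_i$, we have $1-\beta g_M\le\sum_ig_i\le1$. Now (5) yields

$$
\begin{aligned}
G&\ge1-(\beta+\Delta)g_M+\sum_i\min(\varepsilon_{n_i},\kappa)(g_M-g_i)\\
&\ge1-\kappa+g_M\Big(\sum_i\min(\varepsilon_{n_i},\kappa)-\beta-\Delta\Big).
\end{aligned}
$$

The nodes $n_i$ are distinct, so the last bracket is nonnegative by (12). This proves (13).

Next, in the stationary system, put

$$
Y(t)=\sup_{0\le u\le t}\{\Psi(v(u))-\Psi(v(t))-\kappa(t-u)\}\in[0,t].
$$

Every idle server has weight $w_M$, so between arrivals $\Psi$ decreases at rate $1-Iw_M$. Thus $Y$ has derivative $1-Iw_M-\kappa$ while positive, and jumps to $(Y-\xi_n)^+$ at an arrival for node $n$.

Let $F(z)=\alpha(e^{z/\alpha}-1)-z$. This function is nonnegative on $\mathbb R$ and has $F(0)=F'(0)=0$. In particular, $F(z^+)\le F(z)$. The drift of $F(Y)$ is therefore at most

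$$
\begin{aligned}
&(e^{Y/\alpha}-1)(1-Iw_M-\kappa)+\sum_n\lambda_nE\big[\alpha e^{Y/\alpha}(e^{-\xi_n/\alpha}-1)+\xi_n\big]\\
&\qquad=e^{Y/\alpha}(1-\kappa-G-Iw_M)+\kappa+\mathcal L\Psi\\
&\qquad\le-\frac IMe^{Y/\alpha}+\kappa+\mathcal L\Psi .
\end{aligned}
$$

Since $E[\mathcal L\Psi]=0$, $F(Y(0))=0$ and $F\ge0$, integration gives

$$
\frac1t\int_0^tE[I(u)e^{Y(u)/\alpha}]\,du\le M\kappa .
$$

By stationarity, the integrand increases to $E[Ie^{\Lambda/\alpha}]$ as $u\to\infty$. ∎

#### 3.2.3 Bound on the work

The slacks $\varepsilon_n$ may have very different magnitudes, so we use $M$ smoothing scales. Put $\kappa_n=3\varepsilon_n/4$ for every $n$. For $j\le M$, define

$$
\gamma_j=\sum_{i=1}^M\min(\varepsilon_i,\varepsilon_j),\qquad\alpha_j=\frac{8b}{3\gamma_j},
$$

and let $\Psi_j,\Lambda_j$ correspond to $(\alpha_j,\kappa_j)$. Also put

$$
Z_n=\sup_{t\ge0}\{A_n(t)-(1-\kappa_n)t\},\qquad h=\sum_{j=1}^M\frac1{\varepsilon_j},\qquad 
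H=\sum_{j=1}^M\alpha_j\Big(M\log2+\log\frac{M\kappa_j}\Delta\Big).
$$

The inequality $1/\varepsilon\le\frac43\big((1-\varepsilon)/\varepsilon+\varepsilon\big)$ and the identity $\sum_{j\le M}\varepsilon_j=\Delta+\sum_{n>M}\rho_n$ give

$$
bh\le\tfrac83V_d+\tfrac43b\Delta. \tag{14}
$$

**Lemma 4.** *Suppose that $\Delta\le3M\varepsilon_1/8$. Then Lemma 3 applies to every $(\alpha_j,\kappa_j)$, and*

$$
V\le2\sum_nZ_n+2\sum_{j=1}^M(\Lambda_j+\alpha_jM\log2)\quad\text{on }\{I>0\}, \tag{15}
$$

$$
E[V]\le V_p+8V_d+2H. \tag{16}
$$

*For every $0<\eta\le1$,*

$$
H\le\frac{16}3\,bh\Big(\log2+\frac{\log(M/\eta)}M\Big)+\frac{2\eta bM}{e\Delta}. \tag{17}
$$

*Proof.* Since $\gamma_j\ge M\varepsilon_1$, we have $b/\alpha_j+\Delta\le3\gamma_j/4\le\sum_{i\le M}\min(\varepsilon_i,\kappa_j)$. This is (12).

By (10), $v_M(-t)\le\Psi_j(v(0))+\Lambda_j+\kappa_jt$. If $n\ge j$, then $\kappa_n\ge\kappa_j$, and (6) gives

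$$
W_n\le\Psi_j(v(0))+\Lambda_j+Z_n .
$$

List $n_1,\dots,n_M$ in increasing order. The $j$-th entry is at least $j$, so this inequality applies to it with index $j$. The left-hand sides sum to $V$. On $\{I>0\}$ we have $v_M=0$, and (10) gives $\sum_j\Psi_j\le V/2+\sum_j\alpha_jM\log2$. This proves (15).

The Harris inequality states that two square-integrable increasing functions of a Poisson process have nonnegative covariance [18, Theorem 20.4]. As $I$ is bounded and nonincreasing, truncation gives

$$
E_I[X]\le E[X]\quad\text{for every increasing function }X\ge0\text{ of the arrivals}. \tag{18}
$$

Each $Z_n$ is increasing. It is the stationary workload of an M/G/1 queue with spare capacity $\varepsilon_n/4$, so $\sum_nE[Z_n]\le4V_d$ by the Pollaczek–Khinchine formula. Lemma 3 and Jensen's inequality give $E_I[\Lambda_j]\le\alpha_j\log(M\kappa_j/\Delta)$. Substituting in (15) and (7) proves (16).

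Finally, the inequality of harmonic and arithmetic means gives

$$
\frac M{\gamma_j}\le\frac1M\sum_{i\le M}\frac1{\min(\varepsilon_i,\varepsilon_j)}\le\frac hM+\frac1{\varepsilon_j},
$$

so $\sum_jM\alpha_j\le16bh/3$. Also $\kappa_j\le3\gamma_j/4=2b/\alpha_j$. Using $\log x\le x/e$,

$$
\alpha_j\log\frac{M\kappa_j}\Delta\le\alpha_j\log\frac M\eta+\alpha_j\log\frac{2\eta b}{\alpha_j\Delta}\le\alpha_j\log\frac M\eta+\frac{2\eta b}{e\Delta}.
$$

Summing over $j$ proves (17). ∎

The hypothesis of Lemma 4 can always be enforced by *padding*. We add new nodes, with the size law of node 1 and loads at most $\min(\rho_1,1/2)$, until the spare capacity is $\Delta'=\min(\Delta,3M\varepsilon_1/8)$. Padding leaves $\varepsilon_1$ unchanged and makes no departure earlier. With primes denoting the padded system,

$$
V_d'\le V_d+b(\Delta-\Delta'). \tag{19}
$$

### 3.3 Performance Metrics

Let $Q(t)$ be the number of packets in the framed system. We use the following long-run quantities.

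- **Mean delay** $D$, for an unlimited buffer: the limit of $(\lambda t)^{-1}\int_0^tE[Q(u)]\,du$, in accordance with Little's law.
- **Mean delay of node $n$**, $D_n$: the same quantity for the packets of a node with $\lambda_n>0$.
- **Blocking probability** $P_b$, for a buffer of size $K$: the limit of the expected number of losses in $[0,t]$ divided by $\lambda t$.

The limits need not exist. All our lower bounds hold for the lower limit, and all our upper bounds for the upper limit.

## 4 Results

We first bound the mean work and the mean delay. We then consider individual nodes, finite buffers and the blind estimation. Theorem 1 allows general sizes, and the remaining results concern the system of Section 2.

### 4.1 Number of Antennas and Number of Users

**Theorem 1.** *Consider the asynchronous system with Poisson arrivals satisfying (1) and any size laws with $E[s_n^2]\le bE[s_n]$. Then*

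$$
E[V]\le\min(M+1,47)\,V_* .
$$

*If $E[s_n^2]=bE[s_n]$ for all $n$, every discipline that serves at total rate at most $M$, and at rate at most 1 per node, has long-run mean work at least $V_*$.*

*Proof.* Under any such discipline, the total work is pathwise at least that of the pooled server. The work of each node is at least that of its dedicated server. This proves the lower bound.

For the upper bound, assume first that the sizes have an exponential moment. By (9), only the constant 47 remains to be proved. If $\Delta\ge2$, lower $M$ to $\lceil\rho\rceil+1$. The work cannot decrease, by Lemma 1(b). The new spare capacity lies in $[1,2)$, so the new $V_p$ is at most $b\rho/2\le V_d$, and $V_*$ does not increase. We may thus assume $\Delta<2$.

Now pad the system. By (2), (14) and (19),

$$
\frac{2bM}{\Delta'}=\max\Big(4V_p+2b,\ \frac{16b}{3\varepsilon_1}\Big)\le11V_*+6b,\qquad 
8V_d'+9bh'\le32V_d+64b. \tag{20}
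$$

If $M\le46$, inequality (9) for the unpadded system suffices. If $M\ge47$, then $\frac{32}3(\log2+\frac{\log M}M)<9$. Since $\frac12+\frac4e<2$, Lemma 4 with $\eta=1$ gives

$$
E[V]\le E[V']\le\frac{2bM}{\Delta'}+8V_d'+9bh'\le43V_*+70b .
$$

Here $\rho>45$, so $b\le2V_*/45$, and the right-hand side is below $47V_*$.

For general sizes, replace $s_n$ by $\min(s_n,L)$. The loads do not increase. The same $b$ remains valid, because $s_n$ and $\min(s_n,L)/s_n$ are nonpositively correlated under the size-biased law. Let $L\to\infty$ and use monotone convergence. ∎

Put $D_p=V_p/\rho$ and $D_d=V_d/\rho$, so that $D_*=\max(D_p,D_d)$.

**Theorem 2.** *Under the assumptions of Section 2, with an unlimited buffer, every scheduler has $D\ge D_*$. Per-node FIFO has*

$$
D\le\min(M+4,50)\,D_* .
$$

*If $D_p\ge D_d$, per-node FIFO also satisfies $D\le D_p+C\,D_d\log(eD_p/D_d)$.*

In particular, the ratio of its delay to the optimum tends to 1 whenever $D_d/D_p\to0$, however $M$ and $N$ vary.

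*Proof.* Under any scheduler, given the history, each packet present needs a geometric number of further attempts, counting any attempt in progress. The mean unfinished work is therefore at most $E[Q]/q$. Theorem 1 gives $D\ge qV_*/\lambda=D_*$.

Under per-node FIFO, Lemma 1 and the fact that Poisson arrivals see time averages give

$$
D_n\le E[W_n]+1/q+1. \tag{21}
$$

Average this over the nodes, using (8) and $b/2=1/q-1/2$:

$$
D\le E[V]/\rho+3/2\le E[V]/\rho+3D_d .
$$

Theorem 1 now gives the first upper bound.

For the second, suppose $V_p\ge V_d$, which forces $\Delta\le1$. If $M=1$, then $E_I[V]=0$ and (7) suffices. Otherwise $\rho\ge M/2\ge1$, and so $b\le2V_d$. There are two cases.

- If $\Delta>3M\varepsilon_1/8$, then $V_p\le4b/(3\varepsilon_1)=O(V_d)$. Theorem 1 gives $E[V]=O(V_d)$.
- If $\Delta\le3M\varepsilon_1/8$, apply Lemma 4 with $\eta=V_d/V_p$. We have $bh=O(V_d)$ by (14), and $\eta bM/\Delta\le4V_d$. Hence $E[V]\le V_p+O(V_d\log(e/\eta))$. ∎

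### 4.2 Heterogeneous Traffic Loads

A small average delay could hide a very large delay for a few nodes. The dedicated-server bound shows that $D_n\ge b/(2\varepsilon_n)$ under every scheduler. Per-node FIFO keeps each node within a constant factor of the sum of this bound and the network average.

**Theorem 3.** *Under the assumptions of Theorem 2, per-node FIFO has $D_n\le C(D_*+b/\varepsilon_n)$ for every node with $\lambda_n>0$.*

*Proof.* Lower $M$ and pad as in the proof of Theorem 1, and work in the resulting system. For any $M$, Lemma 4 and (20) give $E[V']=O(V_*+b)$. Since $M\ge\max(\rho,1)$ and $b\le2D_*$, we have $E[V']/M=O(D_*)$.

In this system, $Mv_M(-t)\le V'(-t)\le V'(0)-A(t)+Mt$. By (6),

$$
W_n\le V'/M+\sup_{t\ge0}\{A_n(t)-A(t)/M\}.
$$

The process in braces is compound Poisson. Its drift is $-\varepsilon_n+\Delta'/M\le-5\varepsilon_n/8$, and its variance rate is at most $2b$. By Kingman's bound [16], its mean supremum is at most the variance rate divided by twice the absolute drift, hence at most $2b/\varepsilon_n$. Now apply (21). ∎

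### 4.3 Buffer Size

Let $a=\max(\rho/M,\rho_1)$ be the utilization of the tightest constraint, and put $\sigma=1/(1-a)$. The convex function

$$
\psi(z)=aq(e^z-1)+\log(p_e+qe^{-z})
$$

has $\psi(0)=0$, $\psi'(0)<0$ and a unique positive root $\zeta$.

**Theorem 4.** *Consider the system of Section 2 with a shared buffer of size $K$.*

(a) *For $0<\delta<1$, per-node FIFO has $P_b\le\delta$ whenever*
$$
K\ge C\Big(\sum_n\frac{\rho_n}{1-\rho_n}+\frac{\log(e/\delta)}{1-a}\Big).
$$

(b) *As $K\to\infty$ with the other parameters fixed, per-node FIFO has $P_b=e^{-\zeta K+o(K)}$, and every scheduler has $P_b\ge e^{-\zeta K-o(K)}$.*

*Proof.* Let $\theta$ be admissible, let $\varphi=E[e^{\theta s}]$, and let $\tilde Q$ count the packets in the asynchronous system. By Lemma 1(c), $Q(t)$ is at most $\tilde Q(t-1)$ plus the number of arrivals in $(t-1,t]$. The latter is independent of the former, and its generating function at $\varphi$ is $e^{\lambda(\varphi-1)}\le e^{\theta M}$.

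Given the history, the packets in the asynchronous system need independent geometric numbers of further service units. At most $M$ of these units are already in progress. Hence $E[\varphi^{\tilde Q(t)}]\le e^{\theta M}E[e^{\theta V}]$. Markov's inequality gives, for per-node FIFO,

$$
P_b\le e^{2\theta M}E[e^{\theta V}]\,\varphi^{-K}. \tag{22}
$$

By Lemma 1(b), the right-hand side may also be evaluated after lowering $M$ or padding, provided $\theta$ is admissible there.

(a) Let $R=\sigma+\sum_n\rho_n/\varepsilon_n$, computed in the original system. Lower $M$ to $\min(M,\lceil2\rho\rceil)$, pad, and drop the primes. In the new system,

$$
M\le2R,\qquad M/\Delta\le3\sigma,\qquad\varepsilon_1\ge1/\sigma .
$$

By (19), (14) and (17), both $V_d$ and $H$ are $O(bR)$.

Geometric sizes satisfy $E[s^k]\le k!/q^k$. Expanding the exponential gives $\rho_n(x)\le\rho_n(1+xb)$ for $0<xb\le1/3$. Take $\theta=1/(32b\sigma)$. Then $\theta$ is admissible, $M-\rho(\theta)\ge\Delta/2$, and $4M\theta\alpha_j\le1$ for all $j$. The Pollaczek–Khinchine transform gives

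$$
E[e^{4\theta Z_n}]=\frac{\varepsilon_n/4}{\varepsilon_n/4+\rho_n-\rho_n(4\theta)}\le\frac1{1-16\theta b\rho_n/\varepsilon_n}\le e^{32\theta b\rho_n/\varepsilon_n}.
$$

The $Z_n$ are independent, so (18) yields $E_I[e^{4\theta\sum_nZ_n}]\le e^{64\theta V_d}$. Lemma 3 and Jensen's inequality yield $E_I[e^{4M\theta\Lambda_j}]\le(M\kappa_j/\Delta)^{4M\theta\alpha_j}$.

Apply Hölder's inequality to the exponential of (15), with exponent 2 for the factor containing the $Z_n$ and exponent $2M$ for each $\Lambda_j$. Together with (7), this gives

$$
E[e^{\theta V}]\le2E_I[e^{\theta V}]\le2e^{32\theta V_d+2\theta H}.
$$

Since $\log\varphi\ge\theta/q\ge\theta b/2$ and $b\ge1$, inequality (22) becomes $P_b\le2\exp\big((O(R)-K)/(64\sigma)\big)$. This proves (a).

(b) If $z=\log\varphi$, then $\theta=-\log(p_e+qe^{-z})$. Admissibility means $aq(\varphi-1)<\theta$, which is equivalent to $z<\zeta$. So (22) gives the upper bound.

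For the lower bound, take $m=M$ and all nodes if $a=\rho/M$. Otherwise take $m=1$ and node 1. In a window $(t,t+T]$ of integer length, these nodes receive a Poisson number of packets with mean $maqT$. At most $mT$ of their attempts end in the window. Their deliveries are thus bounded by a Binomial$(mT,q)$ variable independent of the arrivals. A packet is lost if the arrivals exceed this variable by more than $K$.

The difference is a sum of $mT$ independent variables with cumulant generating function $\psi$. Choose $T$ with $mT\sim K/\psi'(\zeta)$. The rate function at $\psi'(\zeta)$ is $\zeta\psi'(\zeta)$, so by Cramér's theorem the difference exceeds $K$ with probability $e^{-\zeta K+o(K)}$. This applies to every window, and $P_b$ is at least this probability divided by $\lambda T$. ∎

### 4.4 Accuracy of the Blind Estimation

A uniform delay formula cannot be obtained from the blind estimation of [1]. Take $N=M\ge2$, homogeneous traffic with $\lambda=M-1$, no errors, unit frames and an unlimited buffer. The true delay is at least $D_*=M/2$.

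The blind model evolves at departures as $Q'=Q-\Xi_Q+B$. Here $B$ is Poisson with mean $M-1$, and $\Xi_Q$ is the number of distinct values among $Q$ uniform draws from $M$. Let $k=\lceil M\log2M\rceil$. For $Q\ge k$ we have $E[M-\Xi_Q]\le1/2$, so the increment has mean at most $-1/2$ and second moment at most $3M$. Since $Q-\Xi_Q$ is stochastically increasing in $Q$, the drift of $((Q-k)^+)^2$ is at most $3M-(Q-k)^+$ in every state.

The mean occupancy at departures is therefore at most $k+3M$, and arrivals within a frame add only $O(M)$. The predicted delay is $O(\log M)$, too small by a factor of order at least $M/\log M$. This agrees with the observation in [1] that the approximation is least accurate at $N=M$.

## 5 Conclusions

With Poisson traffic inside the capacity region, fixed-length frames and independent homogeneous errors, per-node FIFO is within a factor 50 of the optimal mean delay and attains the optimal blocking exponent. This holds for any numbers of antennas and nodes and for any traffic profile.

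By Lemma 1(c), the upper bounds also cover the variable overheads and transmission rates of [1], provided that time is measured in units of the longest frame and (1) holds in those units. We do not claim optimality in that case. Three questions remain open: 1) the best value of the constant, which we have not optimized; 2) whether a universal factor persists when the frame duration depends on the number of packets carried; and 3) the behavior of a finite buffer when (1) fails.
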